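\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mycor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Sp}{\mathbb S}

\title{\bf Linear-Quadratic Mean Field Games with\\ Nondegenerate Multiplicative Noise in the Long Run:\\ Zipf's Law and an Endogenous Common Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad
We study the states of an $N$-player linear-quadratic game at times much larger than $\log N$. The private and common noises are multiplicative, there are no additive terms, and the agents use a symmetric linear feedback whose gains converge at rate $1/N$. The private noise and the coupling are assumed nondegenerate. The outcome depends on two numbers: the Lyapunov exponent of the mean field equation, and the growth rate of the first absolute moment of one agent given the common noise. If the former is larger, the population average follows the mean field equation over bounded time windows with vanishing relative error. If the latter is larger, this law of large numbers fails, and we find the limit that replaces it. After a random rescaling, the largest agents form a Poisson system whose sizes obey Zipf's law with exponent exactly one. Their private noises drive the average and act as a new common noise for everyone else. In state dimension at least two the limit is unique, and given the original common noise the average is a Cauchy process. In dimension one, subsequential limits are identified up to one random parameter, the proportion of positive states among the largest agents. The second regime contains the unique open-loop Nash equilibria of a class of monotone games, however weak their interaction.

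\section{Introduction}

{\it Mean field games} (MFGs), introduced in \cite{LL} and \cite{HMC}, describe large populations in which no single agent matters. In the {\it linear-quadratic} (LQ) case, the direct approach solves the $N$-player game and then lets $N\to\infty$ (\cite{HZ}, \cite{HY}). Cong, Shi and Wang \cite{CSW} apply it to a model whose private and common diffusion terms depend on the state, the control and the population average. By the law of large numbers they replace the average with its conditional mean given the common noise, and they then use the resulting equations on the infinite horizon. Recent studies of LQ models with long horizons and large populations include \cite{BJ} and \cite{Red}.

On an infinite horizon the law of large numbers needs a second look. Multiplicative private noise spreads the agents over many orders of magnitude, and Gronwall's inequality controls the effect only up to a small multiple of $\log N$. We ask what a large equilibrium looks like after that time.

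The closest earlier work lies outside game theory. Takeuchi et al.\ \cite{Tak} argued heuristically that the components of the leading Lyapunov vector of globally coupled maps have a density with tail $v^{-2}$. Their picture, in which the largest component reseeds the others at relative size $1/N$, underlies our Section 3.3. Velasco, L\'opez and Paz\'o \cite{VLP} pointed out a gap in that argument, found other exponents for positive multipliers, and left the regime of tail index one unresolved. Ahmad and Tanzi \cite{AT} treat coupled maps rigorously, with $N\to\infty$ taken first. In the Bouchaud--M\'ezard model \cite{BM}, positive states are attracted to their average, and the tail index exceeds one. Gabaix derived Zipf's law from random growth with a small reflecting barrier \cite{Gab1}, and showed that fat-tailed sizes slow the averaging of private shocks \cite{Gab2}. For particles that do not interact, Poisson systems of the kind found below go back to Brown and Resnick \cite{BR}. We borrow from Ruzmaikina and Aizenman \cite{RA} the idea of obtaining them by conditioning on the distant past. A common noise created by the particles appears in \cite{ELL}, under an interaction of order $N^{-1/2}$. Here the interaction has the usual order $N^{-1}$ and all noises are Brownian.

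Our contributions, under the assumptions of Section 2, are the following.

$\bullet$ We show that the validity of the law of large numbers at late times, measured by relative error, is decided by comparing two exponents $\bar\lambda$ and $\Lambda(1)$ of $n$-dimensional equations. The case of equality is not treated.

$\bullet$ For $\bar\lambda<\Lambda(1)$ we find the joint limit of the largest agents, the average and randomly chosen agents (Theorem \ref{main}). It holds from any nonzero initial state and along any times $t_N\gg\log N$. For $n\ge2$ it is unique. For $n=1$ the sizes have a unique limit, but we do not determine the balance of signs.

$\bullet$ We verify the hypotheses for the exact Nash equilibria of a class of monotone games (Proposition \ref{game}). Monotonicity is what places these games in the regime where averaging fails.

Section 2 formulates the problem. Section 3 states and proves the limit theorems, Section 4 gives examples, and Section 5 concludes.

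We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\Sp$ for the unit sphere of $\R^n$. For $x=(x_1,\dots,x_N)\in(\R^n)^N$ and $p>0$, let $|x|_p=(\sum_i|x_i|^p)^{1/p}$ and $|x|_\infty=\max_i|x_i|$. Constants $c$ are positive and independent of $N$. We write $X_N\prec Y_N$, or $Y_N\succ X_N$, if $\PP(X_N>N^\delta Y_N)\to0$ for every $\delta>0$. The symbols $\E_0$ and $\PP_0$ denote conditioning on the whole path of the common noise.

\section{Problem formulation}

Let $W_0$ and $W_i^l$, $1\le i\le N$, $1\le l\le d$, be independent standard Brownian motions, indexed by $\R$ when convenient. Put $W_i^0:=W_0$. The state $x_i\in\R^n$ and the cost of agent $i$ are given by
\begin{align}
dx_i&=(Ax_i+Bu_i+Gm)\,dt+\sum_{l=0}^d(C_lx_i+D_lu_i+F_lm)\,dW_i^l,\qquad m:=\frac1N\sum_{j=1}^Nx_j,\label{state}\\
J_i&=\E\int_0^\infty e^{-\rho t}\big[(x_i-\varGamma m)^\top Q(x_i-\varGamma m)+u_i^\top Ru_i\big]dt,\qquad\rho\ge0.\label{cost}
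\end{align}
This is the model of \cite{CSW} without additive terms, and with $d$ private noises instead of one. Let $\mathcal F_t$ be generated by $x(0)$ and all the noises up to time $t$.

We consider the strategy profiles that the direct approach typically produces:
\begin{equation}\label{feedback}
u_i=\varTheta_N(x_i-m)+\bar\varTheta_Nm,\qquad(\varTheta_N,\bar\varTheta_N)=(\varTheta,\bar\varTheta)+O(1/N).
\end{equation}
The closed-loop system has the form
\begin{equation}\label{closed}
dx_i=(A^Nx_i+G^Nm)\,dt+\sum_{l=0}^d(C_l^Nx_i+F_l^Nm)\,dW_i^l,
\end{equation}
and its coefficients converge at rate $1/N$. {\it From here to the end of Section 3, $A,G,C_l,F_l$ denote these closed-loop limits.} Let $M(s,t)$ be the propagator of (\ref{closed}), with $n\times n$ blocks $M_{ij}$. Let $\Phi_i(s,t)$ and $\Psi(s,t)$ be the propagators of the one-agent equation and the mean field equation,
\begin{align}
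dy&=Ay\,dt+\sum_{l=0}^dC_ly\,dW_i^l,\label{one}\\
d\bar x&=(A+G)\bar x\,dt+(C_0+F_0)\bar x\,dW_0.\label{mf}
\end{align}
We write $\Phi$ for a generic copy of $\Phi_i$. By the subadditive ergodic theorem, the limits
\[
\bar\lambda:=\lim_{k\to\infty}\frac1k\log\|\Psi(0,k)\|,\qquad
\Lambda(p):=\lim_{k\to\infty}\frac1k\log\E_0\|\Phi(0,k)\|^p\quad(p\ge0)
\]
exist a.s.\ and in $L^1$, and are finite constants. The same holds with $(-k,0)$ in place of $(0,k)$. The function $\Lambda$ is convex and $\Lambda(0)=0$.

\medskip
\noindent{\bf (A1)} $x(0)\ne0$ a.s., and $x(0)$ is independent of the Brownian motions.

\noindent{\bf (A2)} For some $\varepsilon>0$, $\sum_{l=1}^d(u^\top C_lv)^2\ge2\varepsilon^2|u|^2|v|^2$ for all $u,v\in\R^n$.

\noindent{\bf (A3)} $\bigcap_{l=1}^d\ker(C_l+F_l)=\{0\}$, and at least one of $G,F_0,\dots,F_d$ is nonzero.
\medskip

Assumption (A2) says that private noise moves a nonzero state in every direction. It requires $d\ge n$, and for $n=d=1$ it reads $C_1\ne0$.

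\medskip
\noindent{\bf (PL)}: Given deterministic times with $t_N/\log N\to\infty$, find the limit of $x(t_N+\cdot)$ up to a change of scale. In particular, decide whether the relative error
\[
\Delta_N:=\frac{\sup_{0\le t\le1}|m(t_N+t)-\Psi(t_N,t_N+t)m(t_N)|}{|m(t_N)|}
\]
tends to zero. We set $\Delta_N=\infty$ if $m(t_N)=0$.

\begin{Remark}
Solutions of (\ref{closed}) typically grow or decay exponentially, so relative error is the natural measure. A failure of averaging in this sense does not contradict $\epsilon$-Nash estimates, because late times contribute little to (\ref{cost}).
\end{Remark}

\section{Main results}

Assumptions (A1)--(A3) are in force throughout this section.

\subsection{The limit system}

For a finite measure $\nu$ on $\Sp$, let $\hat\nu$ be the measure $r^{-2}dr\,\nu(d\theta)$ on $\R^n\setminus\{0\}$, in polar coordinates. Define a kernel on $\Sp$ by
\[
\mathcal P_{s,t}(\theta,E):=\E_0\big[|\Phi(s,t)\theta|\,;\ \Phi(s,t)\theta/|\Phi(s,t)\theta|\in E\big].
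\]
A change of the radial variable shows that, given $W_0$, the transition kernel of (\ref{one}) maps $\hat\nu$ to $\widehat{\nu\mathcal P_{s,t}}$. We call finite measures $(\nu_t)_{t\in\R}$ an {\it entrance family} if $\nu_s\mathcal P_{s,t}=\nu_t$ for $s\le t$ and $\nu_0(\Sp)=1$. For $n=1$ we have $\Phi>0$, and with $W_0(0)=0$ the entrance families are exactly
\begin{equation}\label{beta}
\nu_t=e^{(A-C_0^2/2)t+C_0W_0(t)}\big(\beta\delta_1+(1-\beta)\delta_{-1}\big),\qquad\beta\in[0,1].
\end{equation}

\begin{mylem}\label{entrance}
(i) For $n\ge2$ there is a.s.\ exactly one entrance family, and it is invariant under $\theta\mapsto-\theta$.

(ii) For every $n$, $k^{-1}\log\inf_{\theta\in\Sp}\E_0|\Phi(-k,0)\theta|\to\Lambda(1)$ a.s.
\end{mylem}

\begin{proof}
Part (ii) is trivial for $n=1$, so let $n\ge2$. Let $\Phi^0$ be the propagator of (\ref{one}) with the private noise removed. Given $W_0$, the process $(\Phi^0)^{-1}y$ solves a linear equation with no drift and with noise matrices $(\Phi^0)^{-1}C_l\Phi^0$, $l\ge1$. These are H\"older continuous in time and satisfy (A2) on bounded intervals, with a constant depending on $W_0$. On functions homogeneous of degree one, the backward equation is therefore uniformly parabolic on the compact connected manifold $\Sp$. Its fundamental solution is continuous and strictly positive \cite{Fri}. Hence $\mathcal P_{j,j+1}$ has a density between $1/\kappa_j$ and $\kappa_j$, with $\kappa_j$ finite and i.i.d.

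By Birkhoff's theorem \cite{Bir}, such a kernel has an image of diameter at most $4\log\kappa_j$ in Hilbert's projective metric, and contracts this metric by the factor $\tanh(\log\kappa_j)<1$. So the nested images of $\mathcal P_{-k,j}$ shrink a.s.\ to a single ray as $k\to\infty$. This gives existence and uniqueness. Symmetry follows because $\mathcal P$ commutes with $\theta\mapsto-\theta$.

For (ii), fix $\kappa$ with $\PP(\kappa_0\le\kappa)>0$. For large $k$, let $k'\le k$ be the largest index with $\kappa_{-k'}\le\kappa$. Then $k-k'=O(\log k)$ a.s., and
\[
\inf_\theta\E_0|\Phi(-k,0)\theta|\ge\frac{\E_0\|\Phi(-k',0)\|}{n\kappa^2}\prod_{j=-k}^{-k'-1}\E_0\big[\|\Phi(j,j+1)^{-1}\|^{-1}\big].
\]
The logarithms of the factors in the product are i.i.d.\ and integrable. By the strong law, the product is $e^{o(k)}$. The matching upper bound is immediate.
\end{proof}

Fix $W_0$ and an entrance family. At time $-L$ take a Poisson process with intensity $\hat\nu_{-L}$, and move its points by (\ref{one}), with independent private noises $B_k^l$. At time $t$ the points are again Poisson, with intensity $\hat\nu_t$. These systems are consistent in $L$ and define paths $Y_k(t)$, $t\in\R$. Since $\sum_k|Y_k(-L)|^2<\infty$ a.s., the series
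\[
dZ:=\sum_k\sum_{l=1}^dC_lY_k\,dB_k^l
\]
converges in probability on bounded intervals after $-L$, with the points listed by their size at that time. We finally number the paths so that $|Y_1(0)|>|Y_2(0)|>\cdots$.

With fresh private noises $W_j^l$, $l\ge1$, consider
\begin{equation}\label{limit}
\left\{\begin{aligned}
d\mu&=(A+G)\mu\,dt+(C_0+F_0)\mu\,dW_0+dZ,\\
dX_j&=(AX_j+G\mu)\,dt+\sum_{l=0}^d(C_lX_j+F_l\mu)\,dW_j^l.
\end{aligned}\right.
\end{equation}
Let $(\mu^L,X_j^L)$ be the solution started from zero at time $-L$. We shall prove that, if $\bar\lambda<\Lambda(1)$, it converges in probability as $L\to\infty$, locally uniformly on $[0,\infty)$. Call the limit $(\mu,X_j)$. The term $dZ$, which is absent from (\ref{mf}), is the endogenous common noise. Given $(W_0,\mu)$ and their past, the $X_j$ are i.i.d.

Let $x_{(k)}(\cdot)$ be the path of the agent whose norm is the $k$th largest at time $t_N$. For a fixed integer $K$, let $I_1,\dots,I_K$ be distinct indices drawn uniformly and independently of everything else.

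\begin{mythm}\label{main}
Assume that (A1)--(A3) hold, $\bar\lambda<\Lambda(1)$ and $t_N/\log N\to\infty$. There are $\mathcal F_{t_N}$-measurable scales $S_N>0$ with the following property. If $n\ge2$, then for every $K$,
\[
\Big(W_0(t_N+\cdot)-W_0(t_N),\ \frac{x_{(k)}(t_N+\cdot)}{S_N},\ \frac{Nm(t_N+\cdot)}{S_N},\ \frac{Nx_{I_j}(t_N+\cdot)}{S_N}\Big)_{j,k\le K}
\]
converges in law to $(W_0,Y_k,\mu,X_j)_{j,k\le K}$, locally uniformly on $[0,\infty)$. If $n=1$, every subsequence has a further subsequence along which the same holds, with a random $\beta$ in (\ref{beta}) that is independent of $W_0$.
\end{mythm}

\begin{mycor}\label{zipf}
Under the assumptions of Theorem \ref{main}, the following hold.

(i) (Zipf's law.) Let $\gamma_1<\gamma_2<\cdots$ be the points of a unit Poisson process on $(0,\infty)$. The ratios $|x_{(k)}(t_N)|/|x_{(1)}(t_N)|$, $k\ge1$, converge jointly in law to $\gamma_1/\gamma_k$. Moreover, $|x(t_N)|_\infty/|x(t_N)|_1\to0$ in probability.

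(ii) No subsequence of $\Delta_N$ tends to zero in probability.

(iii) Let $n\ge2$. Given $W_0$, every finite sum $\sum_jv_j^\top\mu(s_j)$ has a centered Cauchy law. The law of $v^\top\mu(s)$ is nondegenerate for $v\ne0$.
\end{mycor}

So averaging fails although no agent holds a positive share of the total size. In the opposite regime it survives.

\begin{mythm}\label{lln}
Assume that (A1)--(A3) hold, $\bar\lambda>\Lambda(1)$ and $t_N/\log N\to\infty$. Then $\Delta_N\to0$ in probability. More precisely, $\Delta_N\prec N^{1/p-1}$ for every $p\in(1,2]$ with $\Lambda(p)<p\bar\lambda$.
\end{mythm}

We use two conventions in the proofs. First, subtracting $\lambda I$ from $A^N$ multiplies solutions by $e^{-\lambda t}$, lowers $\bar\lambda$ by $\lambda$ and $\Lambda(p)$ by $p\lambda$, and does not affect the theorems. We therefore normalize
\[
\max\{\bar\lambda,\Lambda(1)\}=0.
\]
Second, the lemmas below hold for every sequence of deterministic initial states, hence uniformly in the initial state. By the Markov property they can be restarted at any deterministic time.

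\subsection{Upper bounds on logarithmic horizons}

Put $b(t):=N|m(t)|+|x(t)|_2\le2|x(t)|_1$ and $y_i(t):=\Phi_i(0,t)x_i(0)$.

\begin{mylem}\label{gronwall}
For all $T\ge0$,
\begin{align}
\E\sup_{t\le T}\Big(|x(t)|_2^2+N^2|m(t)-\Psi(0,t)m(0)|^2\Big)&\le ce^{cT}|x(0)|_2^2,\label{g1}\\
\E\sup_{t\le T}N^2|x_i(t)-y_i(t)|^2&\le ce^{cT}b(0)^2.\label{g2}
\end{align}
\end{mylem}

\begin{proof}
The coefficients of (\ref{closed}) are Lipschitz for $|\cdot|_2$, uniformly in $N$. The process $Nm$ solves (\ref{mf}) with forcing terms of size $O(|m|)$ and the additional martingale
\begin{equation}\label{ZN}
dZ_N:=\sum_{i=1}^N\sum_{l=1}^d(C_l^Nx_i+F_l^Nm)\,dW_i^l,
\end{equation}
whose bracket grows at rate at most $c|x|_2^2$. The difference $x_i-y_i$ solves (\ref{one}) with forcing terms of size $O(|m|+|x_i|/N)$. Now apply It\^o's formula and the Burkholder--Davis--Gundy and Gronwall inequalities.
\end{proof}

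Summing (\ref{g2}) over $i$, we can fix $\tau>0$ so small that
\begin{equation}\label{decouple}
\E\sup_{t\le\tau\log N}|x(t)-y(t)|_2\le cN^{-1/4}|x(0)|_1.
\end{equation}

\begin{mylem}\label{duhamel}
Let $0<p\le2$ with $\Lambda(p)\le0$, and let $T=O(\log N)$. Simultaneously for all integers $k\le T$,
\begin{align}
|x(k)|_p&\prec e^{\Lambda(p)k/p}|x(0)|_p+N^{1/p-1}\max_{j<k}b(j),\label{d1}\\
N|m(k)-\Psi(0,k)m(0)|&\prec\max_{j<k}|x(j)|_2.\label{d2}
\end{align}
\end{mylem}

\begin{proof}
Simultaneously for all integers $j\le k\le T$,
\begin{equation}\label{uniform}
\E_0\|\Phi(j,k)\|^p\prec e^{\Lambda(p)(k-j)},\qquad\|\Psi(j,k)\|\prec e^{\bar\lambda(k-j)}.
\end{equation}
To see this, choose $L$ with $\E\log\E_0\|\Phi(0,L)\|^p\le(\Lambda(p)+\delta)L$, cut $[j,k]$ at the multiples of $L$, and use submultiplicativity. By the strong law, the centered logarithms of the full blocks have all their partial sums $o(\log N)$. The two end pieces contribute $o(\log N)$ uniformly, by integrability. The proof for $\Psi$ is the same.

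Next, let $r_{i,j}:=x_i(j+1)-\Phi_i(j,j+1)x_i(j)$. Then
\begin{equation}\label{telescope}
x_i(k)=y_i(k)+\sum_{j<k}\Phi_i(j+1,k)r_{i,j}.
\end{equation}
Apply Markov's inequality given $\mathcal F_{j+1}$ and $W_0$, and then given $\mathcal F_j$, using (\ref{g2}). Outside an event of probability $cN^{-\delta}$,
\[
\sum_i|\Phi_i(j+1,k)r_{i,j}|^p\le N^\delta\,\E_0\|\Phi(j+1,k)\|^p\sum_i|r_{i,j}|^p,\qquad
\sum_i|r_{i,j}|^p\le N^{\delta+1-p}b(j)^p.
\]
Likewise $|y(k)|_p^p\le N^\delta\E_0\|\Phi(0,k)\|^p|x(0)|_p^p$. A union bound over the $O(\log^2N)$ pairs $(j,k)$ gives (\ref{d1}). The same telescoping for $m$, with $\Psi$ and (\ref{g1}), gives (\ref{d2}).
\end{proof}

\begin{mylem}\label{mass}
Let $\Lambda(1)=0$, and let $T=O(\log N)$ be an integer. Then
\[
\max_{k\le T}|x(k)|_1\prec|x(0)|_1,\qquad\sum_i\|M_{ii}(0,T)-\Phi_i(0,T)\|\prec1.
\]
\end{mylem}

\begin{proof}
For $k\le\tau\log N$ we have $|y(k)|_2\le|y(k)|_1\prec|x(0)|_1$, so $|x(k)|_2\prec|x(0)|_1$ by (\ref{decouple}). Then (\ref{d2}) gives $b(k)\prec|x(0)|_1$, and (\ref{d1}) with $p=1$ gives the first claim for these $k$. Finitely many restarts extend it to $T$.

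Apart from (\ref{uniform}), this argument uses only Markov's inequality for first moments. We may sum over any finite family of solutions $x^a$ before applying that inequality, and so $\max_k\sum_a|x^a(k)|_1\prec\sum_a|x^a(0)|_1$. Take the $nN$ solutions started from the coordinate vectors. For each of them, use (\ref{telescope}) at the agent $i$ where it starts. The same two applications of Markov's inequality give
\[
\sum_i\|M_{ii}(0,T)-\Phi_i(0,T)\|\prec N^{-1}\max_{j<T}\sum_a|x^a(j)|_1\prec1.\qedhere
\]
\end{proof}

\subsection{Regeneration of large agents}

A large agent passes a fraction $1/N$ of its state to each of the others. The next lemma shows that this contribution is not lost to cancellation.

\begin{mylem}\label{glue}
Let $T=T_N$ and $a_N>0$ be deterministic. If $\|M(0,T)\|\succ a_N$, then $|x(T)|_2\succ N^{-1}a_N|x(0)|_2$.
\end{mylem}

\begin{proof}
In this proof we omit the superscript $N$ on the coefficients. Let $\mathbf A$, $\mathbf C_0$ and $\mathbf C_{i,l}$ be the $nN\times nN$ matrices multiplying $dt$, $dW_0$ and $dW_i^l$ in (\ref{closed}). For a word $w$ in these letters, let $|w|$ be its length and $\mathbf K_w$ the corresponding product. Let $u,v\in\R^{nN}$ be unit vectors.

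{\it Step 1.} For large $N$,
\begin{equation}\label{words}
\sum_{|w|\le5}(u^\top\mathbf K_wv)^2\ge cN^{-2}.
\end{equation}
Let $\iota_j$ embed $\R^n$ as the $j$th block. Let $\bar v$ be the average of the $v_j$, and put $\sigma_{j,l}=C_lv_j+F_l\bar v$ and $\tilde C_l=C_l+F_l/N$. Then $\mathbf C_{j,l}v=\iota_j\sigma_{j,l}$ and $\mathbf C_{j,l}\iota_j=\iota_j\tilde C_l$. For $i\ne j$ and $\mathbf Z=I,\mathbf A,\mathbf C_0$, we have $\mathbf C_{i,l}\mathbf Z\iota_j=N^{-1}\iota_iH$, where respectively
\[
H=F_l,\qquad H=C_lG+F_l(A+G),\qquad H=C_lF_0+F_l(C_0+F_0).
\]
By (A2) and (A3), we can fix $l\ge1$ and $\mathbf Z$ so that $H$ has a nonzero limit. Now
\[
u^\top\mathbf C_{i,l_1}\mathbf C_{i,l}\mathbf Z\,\mathbf C_{j,l_2}\mathbf C_{j,l_3}v=N^{-1}u_i^\top\tilde C_{l_1}H\tilde C_{l_2}\sigma_{j,l_3}.
\]
By (A2), used twice, the sum of the squares over $l_1,l_2$ is at least $cN^{-2}|u_i|^2|\sigma_{j,l_3}|^2$. For $i=j$ the words $\mathbf C_{j,l_2}\mathbf C_{j,l_3}$ give the same bound. Finally, by (A2) and (A3),
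\[
\sum_j\sum_{l\ge1}|\sigma_{j,l}|^2=\sum_j\sum_{l\ge1}|C_l(v_j-\bar v)|^2+N\sum_{l\ge1}|(C_l+F_l)\bar v|^2\ge c.
\]
Summing over $i,j,l_3$ proves (\ref{words}).

{\it Step 2.} Fix $\delta>0$ and put $h=N^{-\delta}$. Uniformly in $u$ and $v$,
\begin{equation}\label{smallball}
\int_0^1\PP\big(|u^\top M(0,hs)v|\le h^7N^{-1}\big)\,ds\to0.
\end{equation}
Choose an integer $q\ge16+2/\delta$. Picard iteration gives, for $t\le1$,
\[
u^\top M(0,t)v=f(t)+R(t),\qquad f(t)=\sum_{|w|<q}(u^\top\mathbf K_wv)\,\mathcal I_w(t),\qquad\E R(t)^2\le c_qt^q,
\]
where $\mathcal I_w$ is the iterated integral associated with $w$. Terms with different sequences of noise letters are orthogonal. For a fixed sequence of $k$ noise letters, the kernels of the $\mathcal I_w$ are the distinct monomials $\prod_{a=0}^ks_a^{r_a}/r_a!$ in the $k+1$ time gaps. They are linearly independent on $\{s_a\ge0,\ \sum_as_a\le1\}$. Brownian scaling and (\ref{words}) give
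\[
\int_0^1\E f(hs)^2ds\ge c_q\sum_{|w|<q}h^{2|w|}(u^\top\mathbf K_wv)^2\ge c_qh^{10}N^{-2}.
\]
The integrand is a polynomial in $s$ of bounded degree. So it exceeds $h^{12}N^{-2}$ outside a set of measure $o(1)$. The Carbery--Wright inequality \cite{CW} states that a Gaussian polynomial $f\ne0$ of degree at most $q$ satisfies $\PP(|f|\le\eta\|f\|_{L^2})\le cq\,\eta^{1/q}$, in any dimension. It extends to finite Wiener chaos by approximation. Take $\eta=2h$ and note that $\|R(hs)\|_{L^2}\le c_qh^8N^{-1}$. This gives (\ref{smallball}).

{\it Step 3.} Take $v=x(0)/|x(0)|_2$. For each $s$, let $u$ be a top right singular vector of $M(hs,hs+T)$. It is independent of $M(0,hs)$, and
\[
|x(hs+T)|_2\ge\|M(hs,hs+T)\|\,|u^\top x(hs)|.
\]
By (\ref{smallball}), $\sup_{t\le1}|x(T+t)|_2\ge h^8N^{-1}a_N|x(0)|_2$ with probability tending to one. By (\ref{g1}), this supremum is $\prec|x(T)|_2$.
\end{proof}

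\begin{mylem}\label{factor}
Given $W_0$, a solution of (\ref{one}) has the law of $\mathcal E(t)w(t)$, where $\mathcal E(t)=\exp(\varepsilon B(t)-\varepsilon^2t/2)$ and the Brownian motion $B$ is independent of $(w,W_0)$. The function $\tilde\Lambda(p):=\Lambda(p)-\varepsilon^2p(p-1)/2$ is convex. In particular, if $\Lambda(1)=0$, then $\Lambda(p)<0$ for $0<p<1$.
\end{mylem}

\begin{proof}
By (A2), the matrix $\varsigma(y):=(\sum_{l\ge1}C_lyy^\top C_l^\top-\varepsilon^2yy^\top)^{1/2}$ is smooth away from zero. It is positively homogeneous of degree one, hence Lipschitz. Let
\[
dw=Aw\,dt+\varsigma(w)\,dB'+C_0w\,dW_0,
\]
with an independent $n$-dimensional Brownian motion $B'$. By It\^o's formula, $(\mathcal Ew,W_0)$ solves the same well-posed martingale problem as $(y,W_0)$.

If $w(0)$ is drawn uniformly from the coordinate vectors, then $\E_0|\Phi(0,k)w(0)|^p$ is comparable to $\E_0\|\Phi(0,k)\|^p$. Hence $k^{-1}\log\E_0|w(k)|^p\to\tilde\Lambda(p)$, and $\tilde\Lambda$ is convex. If $\Lambda(1)=0$, then $\tilde\Lambda$ vanishes at $0$ and $1$, so $\tilde\Lambda\le0$ between them.
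\end{proof}

\begin{mylem}\label{regen}
Let $\Lambda(1)=0$. There is a constant $c$ such that, if $T$ is an integer and $T/\log N\to\kappa\in[c,\infty)$, then $|x(T)|_2\succ N^{-c/\kappa}|x(0)|_2$.
\end{mylem}

\begin{proof}
Let $\ell_0\ge0$ be the right derivative of $\tilde\Lambda$ at $1$, and take $w$ as at the end of the last proof. Suppose $\tilde\Lambda$ is differentiable at $p>1$. Under $\PP_0$ tilted by $|w(k)|^p$, Chernoff's bound shows that $k^{-1}\log|w(k)|\to\tilde\Lambda'(p)$ in probability. Undo the tilt and let $p\downarrow1$. For every $\delta>0$ we get, a.s.,
\[
\PP_0\big(|w(k)|\ge e^{(\ell_0-\delta)k}\big)\ge e^{-\ell_0k-o(k)}.
\]
For $\eta>-1$ put
\[
\ell(\eta)=\ell_0+\varepsilon^2(\tfrac12+\eta),\qquad\mathcal R(\eta)=\ell_0+\tfrac12\varepsilon^2(1+\eta)^2=\ell(\eta)+\tfrac12\varepsilon^2\eta^2.
\]
Including the Gaussian tail of $\log\mathcal E(k)$, we obtain
\begin{equation}\label{ld}
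\PP_0\big(\|\Phi(0,k)\|\ge e^{(\ell(\eta)-\delta)k}\big)\ge e^{-\mathcal R(\eta)k-o(k)}.
\end{equation}

Let $0\le\eta<1$ and $k\sim\log N/\mathcal R(\eta)$. The $\Phi_i$ are independent given $W_0$. Using (\ref{ld}) with parameters slightly below $\eta$, we find
\[
\max_i\|\Phi_i(0,k)\|\succ N^{\ell(\eta)/\mathcal R(\eta)}\ge N^{1-\eta^2}.
\]
Lemma \ref{mass} gives $\|M(0,k)\|\succ N^{1-\eta^2}$, and Lemma \ref{glue} gives $|x(k)|_2\succ N^{-\eta^2}|x(0)|_2$.

Now split $[0,T]$ into $g=\lceil\kappa\mathcal R(0)\rceil$ nearly equal integer intervals, and define $\eta\ge0$ by $\mathcal R(\eta)=g/\kappa$. Then $\eta\le1/(\varepsilon^2\kappa)$. Applying the last estimate on each interval, we lose the exponent $g\eta^2\le c/\kappa$ in total.
\end{proof}

\begin{mypro}\label{coarse}
Let $\bar\lambda<\Lambda(1)=0$, $t_N/\log N\to\infty$ and $T=\lfloor\tau\log N\rfloor$. Then $|x(t_N-T)|_1\prec|x(t_N)|_\infty$.
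\end{mypro}

\begin{proof}
Fix $p\in(0,1)$ and a large $\kappa$. Put $U=\lfloor\kappa\log N\rfloor$, and shift time so that $t_N-T=3U$. Let $D:=\max_{k\le2U}|x(k)|_2$.

Since $N|m(0)|\le N^{1/2}D$ and $\bar\lambda<0$, (\ref{d2}) and (\ref{uniform}) give $b(k)\prec D$ for $U\le k\le2U$. Also $|x(U)|_p\le N^{1/p}D$ and $\Lambda(p)<0$. So Lemma \ref{mass}, and (\ref{d1}) restarted at $U$, give
\[
|x(3U)|_1\prec|x(2U)|_1\le|x(2U)|_p\prec N^{1/p-1}D.
\]
Take a grid in $[0,2U]$ with spacing $\lfloor\kappa^{-1}\log N\rfloor$. It has boundedly many points. By (\ref{g1}), $D\prec N^{c/\kappa}\max_j|x(j)|_2$, where $j$ runs over the grid. By Lemma \ref{regen}, $|x(j)|_2\prec N^{c/\kappa}|x(t_N)|_2$ at each grid point. Letting $\kappa\to\infty$ and then $p\uparrow1$, we get $|x(t_N-T)|_1\prec|x(t_N)|_2$. Finally, by Lemma \ref{mass},
\[
|x(t_N)|_2^2\le|x(t_N)|_1|x(t_N)|_\infty\prec|x(t_N-T)|_1|x(t_N)|_\infty.\qedhere
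\]
\end{proof}

\subsection{The limit theorem}

Proposition \ref{coarse} locates the largest agent only up to a factor $N^{o(1)}$. The lognormal factor of Lemma \ref{factor} turns this into an exact limit.

\begin{proof}[Proof of Theorem \ref{main}]
{\it Step 1: the scale.} Let $T=\lfloor\tau\log N\rfloor$ and shift time so that $t_N=0$. By Proposition \ref{coarse} there are $\delta_N\to0$ such that, with probability tending to one, $x(-T)$ is a state from which the event $|x(0)|_\infty\le N^{-\delta_N}|x(-T)|_1$ has probability at most $\delta_N$. By the Markov property and homogeneity, it suffices to treat deterministic states $x(-T)$ with
\[
|x(-T)|_1=1,\qquad|x(0)|_\infty\succ1.
\]
We use the same $W_0$ for all $N$, and now put $y_i(t)=\Phi_i(-T,t)x_i(-T)$. Define $S=S_N$ by
\[
\sum_i\PP_0\big(|y_i(0)|>2S\big)=\tfrac12.
\]
By Lemma \ref{factor} this determines $S$ uniquely, as a function of $x(-T)$ and of $W_0$ on $[-T,0]$. We have $\PP_0(|y(0)|_\infty\le2S)\ge\frac12$, while $|y(0)|_\infty\succ1$ by (\ref{decouple}). Hence
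\begin{equation}\label{S}
S\succ1,\qquad\sup_{-T\le t\le0}|x(t)-y(t)|_2/S\to0\quad\text{in probability}.
\end{equation}

{\it Step 2: the tail index is one.} Fix an integer $L\ge0$. For $r>0$ and Borel sets $E\subset\Sp$, let
\[
\mathcal T_L(r,E):=\sum_i\PP_0\big(|y_i(-L)|>rS,\ y_i(-L)/|y_i(-L)|\in E\big),\qquad\nu_{-L}^N:=\mathcal T_L(1,\cdot).
\]
We claim that for each fixed $r$, with $o(1)$ understood in probability,
\begin{equation}\label{flat}
\sup_E\big|\mathcal T_L(r,E)-r^{-1}\nu_{-L}^N(E)\big|=o(1)\big(1+\nu_{-L}^N(\Sp)\big),\qquad\max_i\PP_0\big(|y_i(-L)|>rS\big)=o(1).
\end{equation}
We also claim that for each $\delta\in(0,\frac14)$, with probability tending to one,
\begin{equation}\label{tail}
\mathcal T_L(r,\Sp)\le\big(1+\nu_{-L}^N(\Sp)\big)\big(r^{-1-2\delta}+r^{-1+2\delta}\big)\quad\text{for all }r>0.
\end{equation}

Put $\sigma^2=\varepsilon^2(T-L)$. By Lemma \ref{factor}, $y_i(-L)$ has the conditional law of $\mathcal Ew_i$, where $\mathcal E$ is lognormal with mean one and $\log\mathcal E$ has variance $\sigma^2$. Let $\varpi$ be the sum of the conditional laws of the $w_i$. By (\ref{uniform}), $\int|w|\,\varpi(dw)\prec1$. If $\mathcal N$ denotes the standard Gaussian tail function, then $\mathcal T_L(r,E)$ is the $\varpi$-integral over $\{w/|w|\in E\}$ of
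\[
q(w,r):=\PP_0(|w|\mathcal E>rS)=\mathcal N\big(\sigma z+\sigma^{-1}\log r\big),\qquad z=z(w):=\tfrac12+\sigma^{-2}\log(S/|w|).
\]
Markov's inequality with exponent $p$ gives
\[
q(w,r)\le r^{-p}\,\frac{|w|}S\,\exp\Big(-(p-1)\sigma^2\Big(z-\frac{1+p}2\Big)\Big).
\]
Take $p=1+\delta$ where $z>1+\delta$, and $p=1-\delta$ where $z<1-\delta$. The region $|z-1|>\delta$ then contributes at most
\[
(r^{-1-\delta}+r^{-1+\delta})\,S^{-1}e^{-\delta^2\sigma^2/2}\int|w|\,\varpi(dw)=(r^{-1-\delta}+r^{-1+\delta})\,o(1),
\]
because $S\succ1$ and $\sigma^2$ has order $\log N$.

The function $\log\mathcal N$ is concave, and its derivative at $s$ is $-s(1+o(1))$ as $s\to\infty$. On the region $|z-1|\le\delta$ we therefore have $q(w,r)\le q(w,1)r^{-z+o(1)}$ for all $r>0$. For fixed $r$ we also have $q(w,r)=q(w,1)r^{-z}(1+o(1))$ and $q(w,r)=o(1)$. These estimates are uniform on the region. This proves (\ref{tail}), and letting $\delta\to0$ proves (\ref{flat}). Since $\mathcal T_0(2,\Sp)=\frac12$, it follows that $\nu_0^N(\Sp)\to1$.

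{\it Step 3: a bound on the past.} Let $\psi(r)=re^{-\alpha|\log r|}$ with $0<\alpha<\frac12$. This function is increasing and satisfies $\psi(rr')\ge\psi(r)\psi(r')$. Put
\[
\Sigma_k:=\sum_i\psi\big(|y_i(-k)|/S\big),\qquad\chi_k:=\inf_{\theta\in\Sp}\E_0\psi\big(|\Phi(-k,0)\theta|\big)>0.
\]
By (\ref{tail}) with $2\delta<\alpha$, we have $\E_0\Sigma_0\le c$ with probability tending to one. On this event, the Markov property given $W_0$ yields
\begin{equation}\label{back}
\E_0\Sigma_k\le c/\chi_k,\qquad0\le k\le T.
\end{equation}

Fix $c_1>\max\{\Lambda(2),0\}$. Values of $|\Phi(-k,0)\theta|$ outside $[e^{-c_1k},e^{c_1k}]$ make an exponentially small contribution to its conditional mean, uniformly in $\theta$. By Lemma \ref{entrance}(ii), $\chi_k\ge e^{-\alpha c_1k-o(k)}$ a.s. Hence $\sum_{k\le T}e^{-2\alpha c_1k}\Sigma_k$ is tight. Since $\psi(r)\ge\min\{r^2,r^{1/2}\}$, we have $|y(-k)|_2/S\le\Sigma_k^{1/2}+\Sigma_k^2$. As $\alpha$ is arbitrary, (\ref{S}) shows that
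\begin{equation}\label{tempered}
\max_{0\le k\le T}e^{-\eta k}|x(-k)|_2/S\quad\text{is tight for every }\eta>0.
\end{equation}
The same argument applies to the limit system, because $\int\psi(r)r^{-2}dr<\infty$. It gives $\sup_ke^{-\eta k}|Y(-k)|_2<\infty$ a.s.

{\it Step 4: the Poisson limit.} Pass to a subsequence along which (\ref{flat}) and (\ref{tail}) hold a.s., for all $L$ and all rational $r,\delta$. Fix $W_0$. By (\ref{back}) the masses $\nu_{-L}^N(\Sp)$ are bounded in $N$. Let $(\nu_{-L})_{L\ge0}$ be a joint weak limit point. By (\ref{flat}), the intensity of the points $y_i(-L)/S$ converges vaguely to $\hat\nu_{-L}$.

Let $\phi$ be continuous with compact support in $\R^n\setminus\{0\}$, and let $L'>L$. The function $v\mapsto\E_0\phi(\Phi(-L',-L)v)$ is bounded, continuous and $O(|v|^2)$. By (\ref{tail}) we may pass to the limit in the Chapman--Kolmogorov identity, and we obtain $\nu_{-L'}\mathcal P_{-L',-L}=\nu_{-L}$. So the limit point determines an entrance family.

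For $n\ge2$ this family is unique, by Lemma \ref{entrance}. For $n=1$ the common noise multiplies all the $y_i(0)$, and hence $S$, by one positive factor. Thus $\beta_N:=\nu_0^N(\{1\})/\nu_0^N(\Sp)$ depends on $x(-T)$ alone, and we pass to a subsequence along which it converges. When $x(-T)$ is random, we take a subsequence along which $\beta_N$ converges in law. Its limit $\beta$ is independent of $W_0$.

Given $W_0$, the points $y_i(-L)/S$ are independent, and by (\ref{flat}) they form a null array. By the Poisson limit theorem \cite{Kal} they converge to a Poisson process with intensity $\hat\nu_{-L}$. Estimate (\ref{tail}) prevents points from escaping to infinity. It also bounds the expected sum of squares of the points with norm below $r\le1$ by a constant times $r^{1-2\delta}$. With (\ref{S}), the points $x_i(-L)/S$, listed by decreasing norm, therefore converge in law in $\ell^2$, jointly with $W_0$.

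{\it Step 5: the average and the sampled agents.} Let $V_N=N(m,x_{I_1},\dots,x_{I_K})$. It solves (\ref{limit}) with $Z_N$ of (\ref{ZN}) in place of $Z$, up to forcing terms of size $O(|V_N|/N)$. Let $\mathcal U$ be the propagator of (\ref{limit}) with $Z=0$. It is block triangular, with diagonal blocks $\Psi$ and $\Phi_{I_j}$. Its top Lyapunov exponent is the largest exponent of these blocks \cite{FK}. By Jensen's inequality and Lemma \ref{factor}, this is at most $\max\{\bar\lambda,2\Lambda(\frac12)\}<0$. So $\sup_ke^{ak}\|\mathcal U(-k,0)\|<\infty$ a.s.\ for some $a>0$.

Put $\varrho_k=V_N(1-k)-\mathcal U(-k,1-k)V_N(-k)$. As in Lemma \ref{gronwall}, $\E[|\varrho_k|^2\,|\,\mathcal F_{-k}]\le c|x(-k)|_2^2$. Moreover,
\[
\mathcal U(-L,0)V_N(-L)=\mathcal U(-T,0)V_N(-T)+\sum_{k=L+1}^T\mathcal U(1-k,0)\varrho_k.
\]
Since $\E|V_N(-T)|\le K+1$ and $S\succ1$, the first term on the right is $o(S)$ in probability. The sum $\sum_ke^{-\eta k}|\varrho_k|/|x(-k)|_2$ is bounded in $L^1$. Taking $2\eta<a$ in (\ref{tempered}), we conclude that
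\begin{equation}\label{forget}
\lim_{L\to\infty}\limsup_{N\to\infty}\PP\big(|\mathcal U(-L,0)V_N(-L)|>\delta S\big)=0\qquad(\delta>0).
\end{equation}
The same estimate of the sum, in the limit system, shows that $(\mu^L,X_j^L)$ is Cauchy in probability on compact subsets of $[0,\infty)$. This proves the existence of $(\mu,X_j)$.

It remains to work on a fixed interval $[-L,L']$. Let $\mathcal B$ be the set of the $h$ largest agents at time $-L$. With probability tending to one it contains no $I_j$. Replace $Z_N$ by
\[
\sum_{i\in\mathcal B}\sum_{l=1}^d\int_{-L}^tC_l\Phi_i(-L,s)x_i(-L)\,dW_i^l(s).
\]
By Lemma \ref{gronwall}, the conditional expected bracket of the difference is at most
\[
c\sum_{i\notin\mathcal B}|x_i(-L)|^2+cN^{-1}b(-L)^2.
\]
The same quantity bounds the conditional mean of $\sup_t\sum_{i\notin\mathcal B}|x_i(t)|^2$. Divided by $S^2$, it tends to zero in probability as $N\to\infty$ and then $h\to\infty$, by Step 4 and because $b(-L)\prec1$. The forcing terms $O(|V_N|/N)$ are negligible too, since $|V_N(-L)|\prec1$.

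After these replacements, $V_N-\mathcal U(-L,\cdot)V_N(-L)$ and the free paths $\Phi_i(-L,\cdot)x_i(-L)$, $i\in\mathcal B$, are linear in the $h$ largest points at time $-L$. The coefficients are fixed functionals of $W_0$ and of finitely many Brownian motions independent of $(W_0,x(-L))$. By Step 4, these processes divided by $S$ converge jointly with $W_0$ to their counterparts in the limit system. Let $h\to\infty$, and then let $L\to\infty$ using (\ref{forget}). The norms $|Y_k(0)|$ are a.s.\ distinct, so the ranking at time $0$ also passes to the limit.
\end{proof}

\begin{proof}[Proof of Corollary \ref{zipf}]
For every entrance family, the norms $|Y_k(0)|$ are Poisson with intensity $r^{-2}dr$. So they have the law of $(1/\gamma_k)$, and $\sum_k1/\gamma_k=\infty$. This proves (i).

Next, $\mu(1)-\Psi(0,1)\mu(0)=\Psi(0,1)\int_0^1\Psi(0,s)^{-1}dZ(s)$. Given $W_0$ and $Y(0)$, this has positive variance by (A2). Since $Nm(t_N)/S_N$ is tight, (ii) follows.

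For (iii), condition on $W_0$ and list the points by their size at time $-L$. Then $\sum_jv_j^\top\mu^L(s_j)$ has the law of $\sum_k\zeta_k/\gamma_k$, where the $\zeta_k$ are i.i.d., integrable and independent of $(\gamma_k)$. They are symmetric by Lemma \ref{entrance}. Such a LePage series has a centered Cauchy law \cite{ST}, and this class of laws, including the point mass at zero, is closed under weak limits. Finally, $\mu(s)-\mu^1(s)$ is determined by $W_0$ and the history up to time $-1$. Given these, $v^\top\mu^1(s)$ has positive variance.
\end{proof}

\subsection{The averaging regime}

\begin{proof}[Proof of Theorem \ref{lln}]
Now $\bar\lambda=0>\Lambda(1)$. By continuity, there are $p\in(1,2]$ with $\Lambda(p)<0$. Fix one, and put $\vartheta=1-1/p$ and $D(t)=N|m(t)|+|x(t)|_p\ge b(t)$. On any horizon $O(\log N)$, Lemma \ref{duhamel} gives $\max_kD(k)\prec D(0)+N^{-\vartheta}\max_kD(k)$. Hence
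\begin{equation}\label{avg}
\max_kD(k)\prec D(0),\qquad|x(k)|_p\prec e^{\Lambda(p)k/p}|x(0)|_p+N^{-\vartheta}D(0).
\end{equation}
Apply this and (\ref{d2}) to $x(0)=(v,\dots,v)$, where $v$ is a coordinate vector. We get $|m(k)-\Psi(0,k)v|\prec N^{-\vartheta}$. Since $\|\Psi(0,k)\|=e^{o(k)}$, it follows that $\|M(0,k)\|\succ1$ for $k=O(\log N)$. By Lemma \ref{glue}, every solution then satisfies
\begin{equation}\label{nodecay}
D(k)\succ N^{-3/2}D(0).
\end{equation}

By Oseledets' theorem \cite{Arn}, there are $a>0$ and a random proper subspace $E$ of $\R^n$ with the following properties. On $E$ we have $|\Psi(0,k)v|\le e^{-ak}|v|$ for large $k$. On $E^\perp$ we have $|\Psi(0,k)v|=e^{o(k)}|v|$ uniformly. Let $U=\lceil\kappa\log N\rceil$, with $\kappa$ so large that $e^{-aU}$ and $e^{\Lambda(p)U/p}$ are at most $N^{-\vartheta}$.

Fix $\delta\in(0,\vartheta)$, and consider the $\lceil2/\delta\rceil$ consecutive intervals of length $2U$ that end at $t_N$. By (\ref{nodecay}), with probability tending to one some interval $[s,s+2U]$ among them has $D(s+2U)\ge N^{-\delta}D(s)$. There are finitely many choices of $s$, so we may apply the earlier estimates to all of them.

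Write $Nm(s+U)=v'+v''$, where $v''$ lies in the subspace $E$ attached to time $s+U$ and $v'\perp E$. By (\ref{avg}) and (\ref{d2}), for $t=s+2U$ and for $t=t_N$,
\[
|x(t)|_p+|Nm(t)-\Psi(s+U,t)v'|\prec N^{-\vartheta}D(s).
\]
The first choice of $t$ gives $|v'|\succ N^{-\delta}D(s)$. The second then gives $N|m(t_N)|\succ N^{-\delta}D(s)$. Since $\delta$ is arbitrary, $|x(t_N)|_2\prec N^{-\vartheta}N|m(t_N)|$. Now (\ref{g1}) yields $\Delta_N\prec N^{-\vartheta}$.
\end{proof}

\section{Examples}

We return to the game (\ref{state})--(\ref{cost}), with open-loop coefficients
\begin{equation}\label{class}
A=aI,\quad C_0=c_0I,\quad B=R=I,\quad G=D_l=F_l=0,\quad Q>0,\quad H:=-Q\varGamma=H^\top>0.
\end{equation}
The interaction term in the cost is $2x_i^\top Hm$, so the game is monotone in the sense of Lasry and Lions. A control $u_i$ is admissible if it is $\mathcal F_t$-progressive and $\E\int_0^\infty e^{-\rho t}(|x_i|^2+|u_i|^2)dt<\infty$.

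\begin{mypro}\label{game}
Assume (\ref{class}), (A1), (A2) and $\E|x(0)|_2^2<\infty$. For large $N$ the game has a unique open-loop Nash equilibrium. It has the form (\ref{feedback}), and its closed-loop system satisfies (A3) and $\bar\lambda<\Lambda(1)$. Hence Theorem \ref{main} and Corollary \ref{zipf} apply to it.
\end{mypro}

\begin{proof}
Put $Q_N=Q+H/N$, $H_N=H+\varGamma^\top Q\varGamma/N$ and
\[
\mathcal J=\E\int_0^\infty e^{-\rho t}\Big[\sum_i\big(x_i^\top Q_Nx_i+|u_i|^2\big)+Nm^\top H_Nm\Big]dt.
\]
The integrands of $J_i$ and $\mathcal J$ have the same gradient in $(x_i,u_i)$, and $u_i$ affects only $x_i$. So $J_i-\mathcal J$ does not depend on $u_i$. The functional $\mathcal J$ is quadratic and strictly convex on a product of affine spaces. A profile is therefore a Nash equilibrium exactly when it minimizes $\mathcal J$, and there is at most one.

Let $2\alpha=2a+c_0^2-\rho$ and $\mathcal C(P)=\sum_{l\ge1}C_l^\top PC_l$. Consider the equations
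\begin{equation}\label{are}
\left\{\begin{aligned}
P_N^2&=2\alpha P_N+\mathcal C\big(P_N+(\varPi_N-P_N)/N\big)+Q_N,\\
\varPi_N^2&=2\alpha\varPi_N+\mathcal C\big(P_N+(\varPi_N-P_N)/N\big)+Q_N+H_N
\end{aligned}\right.
\end{equation}
for symmetric matrices. At $1/N=0$, the first is the Riccati equation of a stabilizable problem with positive weights. It has a mean-square stabilizing solution $P>0$ \cite{AZ}, and in particular $P-\alpha I>0$. The second is then solved by
\[
\varPi=\alpha I+\big((P-\alpha I)^2+H\big)^{1/2}>P.
\]
The Jacobian at $(P,\varPi)$ is block triangular, and its diagonal blocks are, up to sign, stable Lyapunov operators. The implicit function theorem gives positive definite solutions $(P_N,\varPi_N)=(P,\varPi)+O(1/N)$.

Let $\mathcal V(x)=\sum_i(x_i-m)^\top P_N(x_i-m)+Nm^\top\varPi_Nm$. It\^o's formula and (\ref{are}) give, for admissible controls,
\[
\mathcal J=\E\mathcal V(x(0))+\E\int_0^\infty e^{-\rho t}\sum_i|u_i+P_N(x_i-m)+\varPi_Nm|^2dt.
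\]
The feedback $u_i=-P_N(x_i-m)-\varPi_Nm$ is admissible, by the same computation on finite intervals and $\mathcal V\ge0$. So it is the equilibrium.

Its limiting closed-loop coupling is $P-\varPi\ne0$, which with (A2) gives (A3). Since $\E_0\Phi(0,t)=e^{c_0W_0(t)-c_0^2t/2}e^{(aI-P)t}$, Jensen's inequality yields
\[
\Lambda(1)\ge a-\tfrac12c_0^2-\lambda_{\min}(P)>a-\tfrac12c_0^2-\lambda_{\min}(\varPi)=\bar\lambda.\qedhere
\]
\end{proof}

\begin{example}
Let $n=d=2$ and $C_1=I/\sqrt2$, and let $\sqrt2C_2$ be the rotation by $\pi/2$. Take $a=3$, $c_0=1$, $\rho=7$, $Q=2I$ and $\varGamma=-\frac52I$. Then $\alpha=0$, $P=2I$ and $\varPi=3I$. The mean field equation gives $\bar x(t)=e^{-t/2+W_0(t)}\bar x(0)$, which decays a.s. In the limit of Theorem \ref{main}, $\nu_t$ is uniform on the circle and has the growing mass $e^{3t/4+W_0(t)}$. The average solves $d\mu=\mu\,dW_0+dZ$.
\end{example}

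\begin{example}
Let $n=d=1$, which is the scalar model of \cite{CSW} without additive terms. In terms of the closed-loop coefficients, assume $C_1\ne0$ and $C_1+F_1\ne0$. We have $\Lambda(1)=A-\frac12C_0^2$ and $\bar\lambda=A+G-\frac12(C_0+F_0)^2$. So Zipf's law holds and averaging fails if
\[
G<C_0F_0+\tfrac12F_0^2,
\]
while averaging holds under the reverse strict inequality. The strength of the private noise does not enter the threshold. In the first case, the ratio of the second largest size to the largest is asymptotically uniform on $(0,1)$.
\end{example}

\section{Conclusions}

For homogeneous LQ games under (\ref{feedback}) and (A1)--(A3), the law of large numbers of the direct approach remains valid at times $t_N\gg\log N$ when $\bar\lambda>\Lambda(1)$. When $\bar\lambda<\Lambda(1)$, the mean field equation acquires the term $dZ$, generated by a Poisson system of agents with Zipf-distributed sizes. This happens in all the monotone games of Proposition \ref{game}.

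In dimension one we expect $\beta=\frac12$, but we have not proved it. The critical case $\bar\lambda=\Lambda(1)$ and the case of degenerate private noise are also left open.

\end{document}
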